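# Recovering a coherent lower probability from its 2-monotone outer approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent lower probability on a space with $n$ elements is the maximum of its 2-monotone outer approximations. We investigate how many of them are needed in the worst case. For exact recovery and $n\ge4$, the answer is $\lceil\frac12\binom{n}{\lfloor n/2\rfloor}\rceil$. If a fixed error $\varepsilon\in(0,1)$ is allowed on every event, the number is still exponential in $n$, with an exponent of order $(1-\varepsilon)n$. Moreover, for all but countably many $\varepsilon$, its growth rate is exactly the one obtained with simple support functions alone. Finally, we show that combining the approximations by natural extension does not change the worst case for exact recovery, and that for a fixed error it gives an exponent of order $(1-\varepsilon)^2n$, up to a factor logarithmic in $1/(1-\varepsilon)$.

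**Keywords:** Coherent lower probabilities, 2-monotonicity, outer approximations, simple support functions, cross-free families, natural extension.

## 1 Introduction

Coherent lower probabilities [14] describe the bounds that a set of probability measures places on the events of a space. Computing with them is easier when they are 2-monotone, and this has motivated replacing a given model by a 2-monotone one that lies below it. Such *outer approximations* were studied by Bronevich and Augustin [3] and by Montes, Miranda and Vicig [10]. Later work considered approximations by belief functions [11] and the choice among several approximations [9].

A single approximation loses information in general, but several may retain all of it. It is shown in [10, Propositions 3 and 4] that for every event there is an undominated 2-monotone outer approximation that is exact on that event. The initial model is therefore the maximum of at most $2^n$ approximations, where $n$ is the size of the space. It is also observed there that simple support functions, each of which stores the lower probability of one event, are enough for this purpose.

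A 2-monotone capacity has $2^n-2$ parameters, so one may expect far fewer of them to suffice, especially if some error is tolerated. Our results delimit how far this is true in the worst case.

Firstly, the families of events that can always be preserved by one approximation are precisely the cross-free ones. As a consequence, for $n\geq4$ the bound $2^n$ can be lowered to $\lceil\frac12\binom{n}{\lfloor n/2\rfloor}\rceil$, and no further.

Secondly, exponentially many approximations are needed for every fixed error $\varepsilon<1$. Our main result, Theorem 4, shows that for all but countably many $\varepsilon$ the base of this exponential is the same for 2-monotone capacities as for simple support functions. It is then also the same for every intermediate class, such as belief functions or necessity measures. For every $\varepsilon\in(0,1)$, simple support functions come within a subexponential factor of 2-monotone capacities if they are allowed an additional error $1/n$.

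Thirdly, exponentially many approximations are still needed if we intersect their credal sets, although for errors close to one the exponent is smaller.

The closest earlier result, besides [10], is that of Llerena and Rafels [8], who express every cooperative game as a maximum of finitely many convex games. We are not aware of earlier lower bounds on the number of 2-monotone capacities needed for a coherent model. Our exact result uses theorems of Fujishige [6] and of Hendriksen and Kapust [7]. Our examples for approximate recovery are built on disjoint blocks, a device used to separate fractionally subadditive functions from a *single* submodular function; see for instance [1]. The upper bounds adapt ideas from [2, 4, 5], as indicated below.

Section 2 fixes the notation. Section 3 deals with exact recovery, Section 4 with approximate recovery, and Section 5 with the natural extension. Section 6 lists what remains open. The proofs and two auxiliary lemmas are given in an appendix.

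## 2 Preliminary concepts

Throughout, $\mathcal X$ is a space with $n$ elements and $\mathcal P(\mathcal X)$ is the set of its events.

**Definition 1.** [14] A function $\underline P:\mathcal P(\mathcal X)\to[0,1]$ is a *coherent lower probability* when it is the lower envelope of a non-empty set of probability measures. Its *credal set* $\mathcal M(\underline P)$ consists of the probability measures $P\ge\underline P$, and its *conjugate* is $\overline P(A)=1-\underline P(A^c)$.

A coherent lower probability is monotone and satisfies
$$\underline P(A\cap B)\ge \underline P(A)+\underline P(B)-1. \tag{1}$$
The minimum of finitely many coherent lower probabilities is coherent.

**Definition 2.** A coherent lower probability $\underline Q$ is *2-monotone* when $\underline Q(A\cup B)+\underline Q(A\cap B)\ge\underline Q(A)+\underline Q(B)$ for all events $A,B$. The class of these *2-monotone capacities* is denoted by $\mathcal C_2$.

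Removing the points of $S$ one at a time gives, for $\underline Q\in\mathcal C_2$ and $S\subseteq E$,
$$\underline Q(E)-\underline Q(E\setminus S)\le\sum_{x\in S}\big(\underline Q(E)-\underline Q(E\setminus\{x\})\big). \tag{2}$$
Equivalently, for disjoint $B$ and $S$,
$$\overline Q(B\cup S)-\overline Q(B)\le\sum_{x\in S}\big(\overline Q(B\cup\{x\})-\overline Q(B)\big). \tag{3}$$
These inequalities are standard in the analysis of greedy algorithms [13].

We call $\underline Q$ an *outer approximation* of $\underline P$ when $\underline Q\le\underline P$. An outer approximation in $\mathcal C_2$ is *undominated* when no other one in $\mathcal C_2$ lies above it.

Two kinds of 2-monotone capacities will be used. A *pari mutuel model* has the form $\max\{0,P(A)-\delta\}/(1-\delta)$, for a probability measure $P$ and $\delta\in[0,1)$. A *simple support function* on $C$ takes the value $1$ on $\mathcal X$, a constant value on the other supersets of $C$, and $0$ elsewhere. We denote their class by $\mathcal C_S$. Given a coherent $\underline P$, we write $\underline S_C$ for the simple support function on $C$ with constant $\underline P(C)$. It is an outer approximation of $\underline P$.

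**Definition 3.** Let $\mathcal C_S\subseteq\mathcal C\subseteq\mathcal C_2$ and $\varepsilon\ge0$. For a coherent $\underline P$, let $r_{\mathcal C}(\underline P,\varepsilon)$ be the least $r\geq 1$ for which there are $\underline Q_1,\dots,\underline Q_r\in\mathcal C$ with
$$\underline P(A)-\varepsilon\le\max_i\underline Q_i(A)\le\underline P(A)\qquad\forall A\subseteq\mathcal X.$$
Let $N_{\mathcal C}(n,\varepsilon)$ be the maximum of $r_{\mathcal C}(\underline P,\varepsilon)$ over the coherent lower probabilities on $\mathcal X$. We use the subscripts $2$ and $S$ for the classes $\mathcal C_2$ and $\mathcal C_S$.

Outer approximations $\underline Q_1,\dots,\underline Q_r\in\mathcal C_2$ can also be combined through their *natural extension*
$$\underline E(A)=\min\Big\{P(A):P\in\bigcap_i\mathcal M(\underline Q_i)\Big\},$$
which satisfies $\max_i\underline Q_i\le\underline E\le\underline P$. We define $N_E(n,\varepsilon)$ in the same way as $N_2(n,\varepsilon)$, requiring only $\underline E\ge\underline P-\varepsilon$. Thus
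$$N_E(n,\varepsilon)\le N_2(n,\varepsilon)\le N_{\mathcal C}(n,\varepsilon)\le N_S(n,\varepsilon)\le 2^n. \tag{4}$$

## 3 Exact recovery

We first ask on which events one approximation can be exact. If a 2-monotone outer approximation agrees with $\underline P$ on $A$ and on $B$, then
$$\underline P(A)+\underline P(B)\le\underline P(A\cup B)+\underline P(A\cap B). \tag{5}$$

Two events $A,B$ *cross* when $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$ are all non-empty. A family is *cross-free* when no two of its members cross. It turns out that a coherent model can violate Eq. (5) on all crossing pairs at once. Let $\underline P^*(\emptyset)=0$, $\underline P^*(\mathcal X)=1$ and
$$\underline P^*(A)=\frac{|A|}{n}-\frac1{2n}-\frac{|A|^2}{2n^4}\qquad\text{for }A\neq\emptyset,\mathcal X. \tag{6}$$

**Proposition 1.** *Let $n\ge4$.*

*(a) If $\mathcal F\subseteq\mathcal P(\mathcal X)$ is cross-free, every coherent lower probability has an undominated outer approximation in $\mathcal C_2$ that agrees with it on $\mathcal F$.*

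*(b) $\underline P^*$ is coherent, and the events on which any one of its 2-monotone outer approximations agrees with it form a cross-free family.*

Part (a) is an application of [6]. The singletons, their complements and one further event form a cross-free family, and this is the agreement guaranteed by [10, Propositions 2 and 4]. Part (b) shows that such a guarantee cannot be extended beyond cross-free families.

Covering $\mathcal P(\mathcal X)$ by cross-free families amounts to displaying all the splits of $\mathcal X$ by phylogenetic trees, a problem solved in [7]. This leads to the following result.

**Theorem 2.** *For every $n\ge4$,*
$$N_E(n,0)=N_2(n,0)=\left\lceil\frac12\binom{n}{\lfloor n/2\rfloor}\right\rceil.$$

For comparison, $\mathcal P(\mathcal X)$ can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains, and the maximum of the functions $\underline S_C$ along a chain is a necessity measure. In the worst case, therefore, the whole class $\mathcal C_2$ saves at most a factor of two over necessity measures.

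The case $n=4$ also gives a negative answer to a question left open in [10, Sections 2 and 3]: whether the undominated outer approximations form a convex set.

**Example 1.** Take the coherent lower probability of [10, Example 2], where $n=4$ and $\underline P(A)=0.1,\ 0.4,\ 0.6$ for $|A|=1,2,3$. Let $\underline Q_{a,b,c}$ agree with $\underline P$ except on pairs. On the three complementary couples of pairs it takes the values $a$, $b$ and $c$, respectively.

For $a,b,c\in[0.3,0.4]$, this function is 2-monotone if and only if $a+b$, $a+c$ and $b+c$ are at most $0.7$. Hence $\underline P$ is the maximum of the three 2-monotone capacities in which one parameter is $0.4$ and the others are $0.3$.

Each of these three is undominated, because the values of any 2-monotone outer approximation on two pairs with one common point add up to at most $0.6+0.1$. However, the midpoint of $\underline Q_{0.4,0.3,0.3}$ and $\underline Q_{0.3,0.4,0.3}$ is dominated by $\underline Q_{0.35,0.35,0.35}$. So the set of undominated outer approximations is not convex. ♦

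The order of magnitude in Theorem 2 is already needed, for recovery by maxima, by the envelope of two probability measures.

**Example 2.** Let $\mathcal X=\mathcal Y\cup\{a,b\}$ with $|\mathcal Y|=2h=n-2\geq 2$. Let $\underline P$ be the minimum of the uniform distributions on $\mathcal Y$ and on $\{a,b\}$. Every event $\{a\}\cup S$ with $S\subseteq\mathcal Y$ and $|S|=h$ has lower probability $1/2$. The union of two different such events has lower probability $1/2$, and their intersection has less, so Eq. (5) fails. Hence $r_2(\underline P,0)\ge\binom{2h}{h}>\frac12N_2(n,0)$. ♦

## 4 Approximate recovery

The violations of Eq. (5) by $\underline P^*$ are smaller than $1/n^2$, so Theorem 2 says nothing about recovery up to a fixed error. That problem requires a different argument.

### 4.1 The growth rate

We begin with a quantity whose definition does not involve 2-monotonicity.

**Definition 4.** Let $\varepsilon\in(0,1)$. For a coherent $\underline P$ on a space with $m$ elements, put
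$$v(\underline P,\varepsilon)=\min_\mu\ \max_{C:\ \underline P(C)>0}\ \mu(\{A:A\supseteq C\}),$$
where $\mu$ ranges over the probability distributions on the family $\{A:\underline P(A)>\varepsilon\}$. Define
$$\beta(\varepsilon)=\sup_{m,\underline P}\ v(\underline P,\varepsilon)^{-1/m}.$$

Thus $v$ measures how large a share of the events with lower probability above $\varepsilon$ can be shown to have positive lower probability by one simple support function. Taking for $C$ an event of largest $\mu$-mass gives $v\ge2^{-m}$. Hence $1\le\beta\le2$, and $\beta$ is clearly non-increasing.

The next result turns any obstacle for simple support functions into an obstacle for all of $\mathcal C_2$. Given $\underline P$ on a space $\mathcal Y$ with $m\le n$ elements, take $k=\lfloor n/m\rfloor$ disjoint copies $\mathcal Y_1,\dots,\mathcal Y_k$ of $\mathcal Y$ in $\mathcal X$, and define
$$\underline P^{[n]}(A)=\min_{j=1,\dots,k}\underline P(A\cap\mathcal Y_j). \tag{7}$$
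This lower probability is coherent. For fixed $\underline P$, it is the envelope of $O(n)$ probability measures.

**Proposition 3.** *Let $\underline P$ be coherent on a space with $m$ elements, let $\varepsilon\in(0,1)$, and write $v=v(\underline P,\varepsilon)$. There is an integer $L\geq 1$, depending only on $\underline P$ and $\varepsilon$, such that whenever $k=\lfloor n/m\rfloor\ge L$,*
$$r_2(\underline P^{[n]},\varepsilon)\ge k^{-L}\,v^{-(k-L)}.$$

The idea is to reveal a random event block by block. In each block, a 2-monotone outer approximation either loses a fixed fraction of its value, or the event contains a prescribed set of positive lower probability. If the value is to stay away from zero, the first alternative can occur only a bounded number of times.

This lower bound is matched by simple support functions, which gives our main result.

**Theorem 4.** *Let $\varepsilon\in(0,1)$.*

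*(a) $\liminf_{n}N_2(n,\varepsilon)^{1/n}\ge\beta(\varepsilon)$.*

*(b) $N_S(n,\varepsilon+\gamma)\le\lceil1/\gamma\rceil\,\lceil n\,\beta(\varepsilon)^n\rceil$ for every $n$ and every $\gamma>0$.*

*(c) If $\beta$ is continuous at $\varepsilon$, as happens for all but countably many $\varepsilon$, then for every class with $\mathcal C_S\subseteq\mathcal C\subseteq\mathcal C_2$,*
$$\lim_{n\to\infty}N_{\mathcal C}(n,\varepsilon)^{1/n}=\beta(\varepsilon).$$

Taking $\gamma=1/n$ in (b), we obtain for every $\varepsilon\in(0,1)$ that
$$N_S(n,\varepsilon+1/n)\le 2^{o(n)}\,N_2(n,\varepsilon).$$
These are statements about the worst case. For a particular model the class $\mathcal C_2$ may do much better, for instance when the model is itself 2-monotone.

### 4.2 Bounds on the growth rate

From now on we write
$$s=\left\lfloor\frac1{1-\varepsilon}\right\rfloor,\qquad\text{so that}\qquad (s-1)(1-\varepsilon)\le\varepsilon<1-\frac1{s+1}. \tag{8}$$

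**Proposition 5.** *Let $\varepsilon\in(0,1)$.*

*(a) For every $n$, $\ N_S(n,\varepsilon)\le\lceil n\,2^{n/s}\rceil$ and $N_S(n,\varepsilon)\le\lceil n(n+1)(2-\varepsilon)^n\rceil$.*

*(b) $3^{1/(3s)}\le\beta(\varepsilon)\le\min\{2^{1/s},\,2-\varepsilon\}$.*

*(c) $\beta(\varepsilon)\ge\binom{2i}{i}^{1/(2i)}$ for every integer $i\ge1$ with $\varepsilon<1/(i+1)$.*

The first bound in (a) adapts the counting argument for superimposed codes [4], and the second adapts monotone local search [5]. For $s=1$, the example behind (b) corresponds to the disjoint triangles of Moon and Moser [12].

By (a), (b) and Theorem 4(a), $\log N_2(n,\varepsilon)$ lies between two absolute constant multiples of $(1-\varepsilon)n$, for every fixed $\varepsilon\in(0,1)$ and all large $n$. Taking $i=\lceil1/\varepsilon\rceil-2$ in (c) gives, as $\varepsilon\to0$,
$$2-O\big(\varepsilon\log(1/\varepsilon)\big)\le\beta(\varepsilon)\le2-\varepsilon.$$
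So any positive tolerance gives an exponential saving over Theorem 2, but a small tolerance changes the base only slightly.

The function $\beta$ does have discontinuities: by (b), $\beta(\varepsilon)\ge3^{1/3}>2^{1/2}\ge\beta(1/2)$ for every $\varepsilon<1/2$.

## 5 Recovery by natural extension

The natural extension may be accurate on events where every individual approximation is poor, so the lower bounds of Section 4 do not apply to it. Nevertheless, exponentially many approximations remain necessary.

**Theorem 6.** *Let $\varepsilon\in(0,1)$ and let $s$ be given by Eq. (8).*

*(a) $\displaystyle\liminf_{n}\frac{\log_2N_E(n,\varepsilon)}{n}\ge\frac1{48(s+1)^2}$.*

*(b) If $s\ge3$, then $\displaystyle\limsup_{n}\frac{\log_2N_E(n,\varepsilon)}{n}\le\frac{6\log_2(s-1)}{(s-1)^2}$.*

The models in (a) are again envelopes of $O(n)$ probability measures. Part (b) follows Barvinok's method for approximating convex bodies by polytopes [2], and uses only simple support functions.

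The corresponding exponent for maxima is at least $(\log_23)/(3s)$. Hence, when $\varepsilon$ is close enough to one, natural extension needs exponentially fewer approximations in the worst case. By Theorem 2, it gives no such saving when $\varepsilon=0$.

## 6 Conclusions

We have determined the worst-case number of 2-monotone outer approximations that recover a coherent lower probability exactly. For recovery by maxima up to a fixed error, we have found the order of the exponent. We have also shown that, outside a countable set of errors, the growth rate is the same for all classes between simple support functions and 2-monotone capacities.

Three questions remain open. We have bounded $\beta(\varepsilon)$ but not computed it. We do not know whether the conclusion of Theorem 4(c) holds at the discontinuities of $\beta$. Finally, the two bounds in Theorem 6 differ by a factor of order $\log s$.

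## Appendix: Proofs

Call an event *proper* when it differs from $\emptyset$ and $\mathcal X$.

**Lemma 7.** *Let $n\ge4$. For every proper event $A$ there is a probability measure $P_A$, with positive mass on every point, such that $P_A(A)=\underline P^*(A)$ and $P_A(B)>\underline P^*(B)$ for every proper $B\ne A$.*

*Proof.* For $1\le a\le n-1$ put $c_a=\frac12+\frac{a^2}{2n^3}$. Then $\frac12<c_a<\frac12(1+\frac1n)$, and $\underline P^*(B)=(|B|-c_{|B|})/n$ for proper $B$. With $a=|A|$, define
$$P_A(B)=\frac{|B|-c_a\,w(B)}n,\qquad w(B)=\frac{|B\cap A|}{a}-\frac{|B\setminus A|}{n-a}.$$
This function is additive. It has total mass one because $w(\mathcal X)=0$, and positive masses because $c_a<1$. Since $w(A)=1$, it agrees with $\underline P^*$ on $A$. For a proper $B\ne A$ we have $w(B)\le1-\frac1n$, whence
$$c_aw(B)<\tfrac12\big(1+\tfrac1n\big)\big(1-\tfrac1n\big)<\tfrac12<c_{|B|}.\qquad\square$$

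**Proof of Proposition 1.** (a) We use the following theorem of Fujishige [6]. Suppose that a family $\mathcal G$ contains $\emptyset$, $\mathcal X$, and the union and intersection of any two of its members that cross. Let $f:\mathcal G\to\mathbb R$ vanish on $\emptyset$ and satisfy the 2-monotonicity inequality on crossing pairs. If the polyhedron
$$\{p\in\mathbb R^{\mathcal X}:\ p(\mathcal X)=f(\mathcal X),\ \ p(A)\ge f(A)\ \ \forall A\in\mathcal G\}$$
is non-empty and bounded, then it is a base polytope; in particular, its lower envelope on $\mathcal P(\mathcal X)$ satisfies the 2-monotonicity inequality for all pairs.

Let $\mathcal G$ consist of $\mathcal F$, the singletons, $\emptyset$ and $\mathcal X$, and let $f$ be the restriction of the coherent lower probability $\underline P$. The family $\mathcal G$ is cross-free, so the conditions on crossing pairs hold vacuously. The polyhedron consists of probability measures and includes $\mathcal M(\underline P)$. Its lower envelope is therefore a 2-monotone outer approximation that agrees with $\underline P$ on $\mathcal F$.

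The set of approximations with these properties is compact. One that maximises the sum of its values is undominated.

(b) By Lemma 7, $\underline P^*$ is the lower envelope of the measures $P_A$, so it is coherent. If $A$ and $B$ cross, then $A$, $B$, $A\cap B$ and $A\cup B$ are proper, and Eq. (6) gives
$$\underline P^*(A\cup B)+\underline P^*(A\cap B)-\underline P^*(A)-\underline P^*(B)=-\frac{|A\setminus B|\,|B\setminus A|}{n^4}<0.$$
By Eq. (5), no 2-monotone outer approximation agrees with $\underline P^*$ on both events. $\square$

**Proof of Theorem 2.** Let $U=\lceil\frac12\binom n{\lfloor n/2\rfloor}\rceil$. For $n\ge4$, the least number of cross-free families that cover $\mathcal P(\mathcal X)$ is $U$ [7, Theorem 4.1]. That result is stated for pairwise compatible families of splits $\{A,A^c\}$; the formulations are equivalent because $A$ and $A^c$ cross the same events. Proposition 1(a) then gives $N_2(n,0)\le U$.

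Conversely, let $\underline Q_1,\dots,\underline Q_r\in\mathcal C_2$ be outer approximations of $\underline P^*$ with natural extension $\underline E=\underline P^*$. Suppose that some event $A$, necessarily proper, satisfies $\underline Q_i(A)<\underline P^*(A)$ for every $i$. By Lemma 7, $P_A(B)>\underline Q_i(B)$ for every $i$ and every proper $B$. We can then move a small amount of mass from a point of $A$ to a point of $A^c$ while staying in every $\mathcal M(\underline Q_i)$. This gives $\underline E(A)<\underline P^*(A)$, a contradiction.

Hence the $r$ families $\{A:\underline Q_i(A)=\underline P^*(A)\}$ cover $\mathcal P(\mathcal X)$. They are cross-free by Proposition 1(b), so $r\ge U$. Thus $N_E(n,0)\ge U$, and Eq. (4) completes the proof. $\square$

**Proof of Proposition 3.** Let $\mu$ attain the minimum in Definition 4, and put
$$u=\min\{\underline P(A)-\varepsilon:\underline P(A)>\varepsilon\}\in(0,1),\qquad L=\lceil m\ln(1/u)\rceil.$$
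Draw independent events $A_j\subseteq\mathcal Y_j$ with distribution $\mu$, for $j=1,\dots,k$. Define
$$E_0=\mathcal X,\qquad E_j=E_{j-1}\setminus(\mathcal Y_j\setminus A_j).$$
Then $E_k\cap\mathcal Y_j=A_j$ for all $j$, so $\underline P^{[n]}(E_k)\ge\varepsilon+u$. Any family that recovers $\underline P^{[n]}$ with error $\varepsilon$ must therefore contain, for each outcome, a member $\underline Q$ with $\underline Q(E_k)\ge u$. By the union bound, it suffices to show that every 2-monotone $\underline Q\le\underline P^{[n]}$ satisfies
$$\Pr\big(\underline Q(E_k)\ge u\big)\le k^Lv^{k-L}. \tag{9}$$

Write $q_j=\underline Q(E_j)$, so that $1=q_0\ge q_1\ge\dots\ge q_k$. Let
$$C_j=\big\{x\in\mathcal Y_j:\ \underline Q(E_{j-1}\setminus\{x\})\le(1-\tfrac1m)\,q_{j-1}\big\}.$$
This set is determined by $A_1,\dots,A_{j-1}$.

We claim that $\underline P(C_j)>0$. This is clear if $C_j=\mathcal Y_j$. Otherwise, apply Eq. (2) to $E_{j-1}$ and the non-empty set $S=\mathcal Y_j\setminus C_j$. Each term of the sum is strictly smaller than $q_{j-1}/m$, so
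$$\underline Q(E_{j-1}\setminus S)>q_{j-1}-\frac{|S|}{m}\,q_{j-1}\ge0.$$
As $(E_{j-1}\setminus S)\cap\mathcal Y_j=C_j$, Eq. (7) gives
$$\underline P(C_j)\ge\underline P^{[n]}(E_{j-1}\setminus S)\ge\underline Q(E_{j-1}\setminus S)>0,$$
which proves the claim. By the choice of $\mu$, it follows that
$$\Pr(A_j\supseteq C_j\mid A_1,\dots,A_{j-1})\le v. \tag{10}$$

If $A_j\not\supseteq C_j$, then $E_j\subseteq E_{j-1}\setminus\{x\}$ for some $x\in C_j$, and so $q_j\le e^{-1/m}q_{j-1}$. When $q_k\ge u$, this can happen for at most $L$ indices. In that case there is a set of $k-L$ indices $j$ for which $A_j\supseteq C_j$. For a fixed set of indices, this has probability at most $v^{k-L}$ by Eq. (10). There are $\binom kL\le k^L$ such sets, which proves Eq. (9). $\square$

The upper bounds use a standard covering argument.

**Lemma 8.** *Let $\emptyset\neq\mathcal A\subseteq\mathcal P(\mathcal X)$, and associate with each event $C$ a subfamily $\mathcal A_C\subseteq\mathcal A$. Suppose that for every distribution $\mu$ on $\mathcal A$ there is some $C$ with $\mu(\mathcal A_C)\ge p>0$. Then at most $\lceil n/p\rceil$ of these subfamilies cover $\mathcal A$.*

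*Proof.* By the minimax theorem, there is a random event $C$ such that $\Pr(A\in\mathcal A_C)\ge p$ for every $A\in\mathcal A$. Take $\lceil n/p\rceil$ independent copies of it. The probability that some $A$ is left uncovered is at most $2^ne^{-n}<1$. $\square$

**Proof of Theorem 4.** (a) By Proposition 3, the lower limit is at least $v(\underline P,\varepsilon)^{-1/m}$ for every $m$ and every coherent $\underline P$ on $m$ points. Now take the supremum.

(b) Let $\underline P$ be coherent on $\mathcal X$. Let $\Delta$ be the set of non-negative integer multiples of $\gamma$ that are smaller than $1-\varepsilon$, so $|\Delta|\le\lceil1/\gamma\rceil$. For $\delta\in\Delta$, put
$$\underline P_\delta(A)=\frac{\max\{0,\underline P(A)-\delta\}}{1-\delta}.$$
This is the minimum of the pari mutuel models associated with the extreme points of $\mathcal M(\underline P)$, so it is coherent. Hence $v(\underline P_\delta,\varepsilon)\ge\beta(\varepsilon)^{-n}$.

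Apply Lemma 8 to $\mathcal A=\{A:\underline P_\delta(A)>\varepsilon\}$, letting $\mathcal A_C$ consist of the members that include $C$ when $\underline P_\delta(C)>0$, and be empty otherwise. We obtain a family $\mathcal K_\delta$ of at most $\lceil n\beta(\varepsilon)^n\rceil$ events, all with $\underline P(C)>\delta$, such that every $A\in\mathcal A$ includes one of them.

We show that the functions $\underline S_C$, for $C\in\bigcup_\delta\mathcal K_\delta$, recover $\underline P$ with error $\varepsilon+\gamma$. There is nothing to prove when $\underline P(A)\le\varepsilon$. Otherwise, take the largest $\delta\in\Delta$ with $\underline P(A)>\varepsilon+\delta$. Then $\underline P(A)\le\varepsilon+\delta+\gamma$ and $\underline P_\delta(A)>\varepsilon$. So $A$ includes some $C\in\mathcal K_\delta$, and
$$\underline S_C(A)\ge\underline P(C)>\delta\ge\underline P(A)-\varepsilon-\gamma.$$

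(c) By (b), $\limsup_nN_S(n,\varepsilon)^{1/n}\le\beta(\varepsilon-\gamma)$ for every $\gamma\in(0,\varepsilon)$. Let $\gamma\to0$ and use (a) and Eq. (4). Being monotone, $\beta$ has at most countably many discontinuities. $\square$

**Proof of Proposition 5.** (a) Fix a coherent $\underline P$ and let $\mathcal A=\{A:\underline P(A)>\varepsilon\}$. Say that $C$ *serves* $A$ when $C\subseteq A$ and $\underline P(C)\ge\underline P(A)-\varepsilon$. In that case $\underline S_C(A)\ge\underline P(A)-\varepsilon$. Let $\mathcal A_C$ consist of the members of $\mathcal A$ served by $C$. It suffices to verify the hypothesis of Lemma 8 with $p=2^{-n/s}$ and with $p=(2-\varepsilon)^{-n}/(n+1)$.

*First bound.* Given $\mu$, draw $A_1,\dots,A_s$ independently from it. By Eqs. (1) and (8), for every $j$,
$$\underline P(A_1\cap\dots\cap A_s)\ge\underline P(A_j)-(s-1)(1-\varepsilon)\ge\underline P(A_j)-\varepsilon.$$
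So the intersection serves every $A_j$. Some event $C$ equals this intersection with probability at least $2^{-n}$. For this event, $\mu(\mathcal A_C)^s\ge2^{-n}$.

*Second bound.* For each event $C$, choose $R_C\in\mathcal M(\underline P)$ with $R_C(C)=\underline P(C)$. Build a random chain $C_0\subseteq\dots\subseteq C_n$ as follows. Each point belongs to $C_0$ independently with probability $\theta=(1-\varepsilon)/(2-\varepsilon)$. Then $C_{i+1}=C_i\cup\{x\}$, with $x$ drawn from $R_{C_i}$.

Fix $A\in\mathcal A$. If $C\subseteq A$ does not serve $A$, then
$$R_C(A\setminus C)\ge\underline P(A)-\underline P(C)>\varepsilon.$$
Moreover, $A$ serves itself. By induction on $|A\setminus C_0|$, a chain that starts at $C_0\subseteq A$ therefore reaches a set serving $A$ within $|A\setminus C_0|$ steps with probability at least $\varepsilon^{|A\setminus C_0|}$. So some member of the chain serves $A$ with probability at least
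$$\sum_{C_0\subseteq A}\theta^{|C_0|}(1-\theta)^{n-|C_0|}\varepsilon^{|A\setminus C_0|}=(1-\theta)^{n-|A|}\big(\theta+(1-\theta)\varepsilon\big)^{|A|}=(2-\varepsilon)^{-n}.$$
If $i$ is uniform on $\{0,\dots,n\}$, then $C_i$ serves $A$ with probability at least $(2-\varepsilon)^{-n}/(n+1)$. Averaging over $A$ with respect to $\mu$ gives the hypothesis of Lemma 8.

(b) The upper bounds follow from (a), Eq. (4) and Theorem 4(a).

For the lower bound, consider on $m$ points the lower envelope of the uniform distributions on the subsets of size $j$:
$$\underline P_{m,j}(A)=\frac{\max\{0,|A|-m+j\}}{j}.$$
Take $m=3s$ and $j=s+1$, and let $\mu$ be uniform on the complements of the singletons. These events have lower probability $1-\frac1{s+1}>\varepsilon$. If $\underline P_{m,j}(C)>0$, then $|C|\ge2s$, so at most $s$ of the $3s$ events include $C$. Hence $v(\underline P_{m,j},\varepsilon)\le1/3$.

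(c) Take $m=2i$ and $j=i+1$, and let $\mu$ be uniform on the events of size $i$. They have lower probability $\frac1{i+1}>\varepsilon$. If $\underline P_{m,j}(C)>0$, then $|C|\ge i$, so at most one of them includes $C$. Hence $v(\underline P_{m,j},\varepsilon)\le\binom{2i}i^{-1}$. $\square$

**Proof of Theorem 6.** (a) Put $t=2(s+1)$, $m=12t$, $L=2t^2$ and $k=\lfloor(n-1)/m\rfloor$, with $n>m$. Choose disjoint sets $\mathcal Y_1,\dots,\mathcal Y_k\subseteq\mathcal X$ of size $m$ and a point $x_0$ outside them. Let $\underline P$ be the lower envelope of the point mass at $x_0$ and of the uniform distributions on the $t$-element subsets of each $\mathcal Y_j$. Then $\overline P(B)=1$ if $x_0\in B$, and otherwise
$$\overline P(B)=\min\Big\{1,\ \max_j\frac{|B\cap\mathcal Y_j|}{t}\Big\}.$$

Draw $y_j\in\mathcal Y_j$ uniformly and independently. Write $T=\{y_1,\dots,y_k\}$ and $T_J=\{y_j:j\in J\}$. Let $Z_T$ be the probability measure with mass $1/t$ at $x_0$ and mass $(1-1/t)/k$ at each $y_j$. By Eq. (8),
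$$\underline P(T^c)-Z_T(T^c)=1-\frac2t>\varepsilon.$$
So if the natural extension of $\underline Q_1,\dots,\underline Q_r$ has error at most $\varepsilon$, every $Z_T$ lies outside some $\mathcal M(\underline Q_i)$. We shall prove that every 2-monotone $\underline Q\le\underline P$ satisfies
$$\Pr\big(Z_T\notin\mathcal M(\underline Q)\big)\le2m^L\,2^{-k/t}. \tag{11}$$
This gives $r\ge2^{k/t}/(2m^L)$. Since $k/(tn)\to1/(12t^2)=1/(48(s+1)^2)$, part (a) follows.

Suppose that $Z_T(B)>\overline Q(B)$ for some $B$. Then $x_0\notin B$, because $\overline Q\ge\overline P$. Writing $B\cap T=T_J$ and $b=|J|/k$, monotonicity gives
$$\overline Q(T_J)<(1-1/t)\,b. \tag{12}$$
In particular $J\ne\emptyset$, so $\overline Q(T_J)\ge1/t$ and $b>1/t$.

Now fix $J$, with $l=|J|=bk$ and $b>1/t$. Reveal the points $y_j$, $j\in J$, one at a time. At the step corresponding to $j$, let $D$ be the set of points already revealed. Call $x\in\mathcal Y_j$ *cheap* when
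$$\overline Q(D)<(1-1/t)\,b\qquad\text{and}\qquad\overline Q(D\cup\{x\})-\overline Q(D)<1/L.$$

There are fewer than $bt$ cheap points. Otherwise, take a set $S$ of $a=\lceil bt\rceil$ of them. Since $1<bt\le t$, we have $a\le t$ and $a\le2bt$. Then Eq. (3) gives the contradiction
$$b\le\frac at=\overline P(S)\le\overline Q(D\cup S)<\Big(1-\frac1t\Big)b+\frac{2bt}{2t^2}=b.$$
Hence, conditionally on the earlier steps, $y_j$ is cheap with probability at most $bt/m=b/12$.

If Eq. (12) holds, the first condition for being cheap holds at every step. Each $y_j$ that is not cheap then increases $\overline Q$ by at least $1/L$, so at least $l-L$ of the revealed points are cheap. Summing over the possible sets of cheap steps, the probability of Eq. (12) is at most
$$2^l(b/12)^{l-L}\le m^L(b/6)^l,$$
where we used $12/b<m$.

There are $\binom kl\le(e/b)^l$ sets $J$ of size $l$. As $e/6<1/2$, the probability that Eq. (12) holds for some $J$ is at most
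$$m^L\sum_{l>k/t}(e/6)^l\le2m^L\,2^{-k/t}.$$
This proves Eq. (11).

(b) We use [2, Lemma 3.1]: every compact $V\subseteq\mathbb R^M$ has a subset $V'$ with at most $4M$ points such that $\max_V|\ell|\le3\sqrt M\max_{V'}|\ell|$ for every linear function $\ell$.

Let $\underline P$ be coherent, and put $\eta=1-\varepsilon$ and $\mathcal D=\{B:\overline P(B)\le\eta\}$. Let $d=\lceil3n/(s-1)^2\rceil$, so that $d\le n$ because $s\ge3$. The number $M$ of subsets of $\mathcal X$ with at most $d$ elements satisfies
$$M\le(en/d)^d\le\big(e(s-1)^2/3\big)^d.$$
Associate with each $B$ the vector $w_B\in\mathbb R^M$ whose coordinate at such a subset $S$ is $1$ if $S\subseteq B$ and $0$ otherwise. For any probability measure $Z$, expanding the power shows that $Z(B)^d$ is a linear function of $w_B$. Hence there is $\mathcal D'\subseteq\mathcal D$ with $|\mathcal D'|\le4M$ such that, for every $Z$,
$$\max_{B\in\mathcal D}Z(B)^d\le3\sqrt M\,\max_{C\in\mathcal D'}Z(C)^d.$$

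Take the outer approximations $\underline S_{C^c}$ for $C\in\mathcal D'$, and let $Z$ belong to all their credal sets. Then $Z(C)\le\overline P(C)\le\eta$ for every $C\in\mathcal D'$. For $n$ large enough that $3^{1/d}\sqrt{e/3}\le1$, every $B\in\mathcal D$ therefore satisfies
$$Z(B)\le3^{1/d}\sqrt{e/3}\,(s-1)\eta\le(s-1)\eta\le\varepsilon,$$
the last inequality by Eq. (8).

If $\underline P(A)>\varepsilon$, then $A^c\in\mathcal D$, so $Z(A)\ge1-\varepsilon\ge\underline P(A)-\varepsilon$. For the other events, $Z(A)\ge\underline P(A)-\varepsilon$ holds trivially. Thus $N_E(n,\varepsilon)\le4M\le4(s-1)^{2d}$ for all large $n$, which gives (b). $\square$
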